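\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\id}{\mathrm{id}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\mathbin{\bar\otimes}}
\newcommand{\Xc}{\mathring{X}}

\begin{document}

\title{Dimension-free Lipschitz transport onto free log-concave laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
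Let $X$ be a self-adjoint $n$-tuple which has Lipschitz conjugate variables and a nonnegative non-commutative Hessian. We prove that $X$ is a function of a standard semicircular system generating the same von Neumann algebra, and that the non-commutative Jacobian of this function has operator norm at most $360\,\|\Cov X\|^{1/2}$. The constant depends neither on $n$ nor on any bound on the Hessian. The analogous statement in classical probability is false. If the Hessian is at least $c>0$, the same Jacobian has norm at most $c^{-1/2}$, which is a sharp free Caffarelli theorem in any number of variables. No potential and no matrix model is assumed. For these tuples we deduce a comparison of all the eigenvalues of the free Laplacian with the semicircular ones, a logarithmic Sobolev inequality, and Khintchine and thin-shell estimates in operator norm. We also show that, for such tuples, convergence in moments implies strong convergence.
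\end{abstract}
\maketitle

\section{Introduction}

Caffarelli proved in \cite{Ca} that a probability measure $e^{-V}dx$ on $\R^n$ with $\Hess V\geq c>0$ is the image of the standard Gaussian measure under a $c^{-1/2}$-Lipschitz map. Kim and Milman \cite{KM} later produced another such map from the heat flow. A Lipschitz map carries Gaussian inequalities over to the target measure and, as shown by E.~Milman \cite{Mi}, it compares the entire spectra of the two Laplacians.

When $V$ is merely convex, one would like the covariance to take the place of $1/c$. It does so in Klartag's integral estimates for the Hessian of the moment map \cite{Kl}, and in the Poincar\'e inequality, by the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture (see \cite{BKL}). It cannot do so in Caffarelli's theorem: Lipschitz images of a Gaussian are subgaussian, and the logistic law is not.

\medskip
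In free probability, Diez \cite{D1} studied the Hessian metric attached to the free moment maps of Bahr and Boschert \cite{BB}. He proved a Caffarelli theorem in one variable, assuming that the transport map is smooth. He also asked for universal estimates of Klartag's type and for functional inequalities derived from curvature, and he suggested that convexity should be able to stand in for freeness.

In \cite{D2} he formulated convexity intrinsically, as the condition $\J\xi\geq c$ on the Jacobian of the conjugate variables. For $c>0$ he showed in \cite{D3} that the free Laplacian has compact resolvent and that $W^*(X)$ embeds into $L(\mathbb F_2)$. For $c=0$ he obtained there a free KLS inequality. He proved the analogue of Milman's spectral comparison for one variable and left it open for several. A free Bakry--\'Emery calculus for polynomial potentials is developed in \cite{CGP}.

Free transport maps in several variables were constructed by Guionnet and Shlyakhtenko \cite{GS} near the semicircular law, and then for classes of uniformly convex potentials in \cite{DGS,Je,JLS}. These constructions use a potential which is controlled away from the law under study, and their estimates depend on its convexity constants.

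\medskip
The aim of this paper is to show that the classical obstruction is absent in the free case. We prove in Theorem \ref{main} that if $X$ has Lipschitz conjugate variables and $\J\xi\geq0$, then $W^*(X)$ is generated by a standard semicircular $n$-tuple $S$ such that
\[
\|\J_SX\|\leq 360\,\|\Cov X\|^{1/2}.
\]
If $\J\xi\geq c>0$, we also have $\|\J_SX\|\leq c^{-1/2}$. The first estimate is optimal up to the value of the constant, and the free KLS inequality is its consequence for the first eigenvalue. The second one is sharp and settles the spectral question of \cite{D3}. In particular $W^*(X)\cong L(\mathbb F_n)$. Abstract isomorphisms of this kind are now known to forget even the number $n$ \cite{OA,Sh2}, and it is the bound on the Jacobian that gives our applications.

\medskip
We follow the heat flow from $X$ to a free semicircular system $Z$. In the classical case, the Lipschitz constant of this flow is governed by conditional covariances \cite{KM,KP,MS}. Here the Hessian is controlled at one law only, and only in the spatial tensor norm, so we cannot solve the flow equation by Picard iteration. We construct the transport instead as a limit of products of conditional expectations, in the spirit of Kato's parallel transport of projections \cite{Ka}.

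We then bound the covariance of $X$ given $Z+\eps X$ by a bootstrap with two ingredients. The first is a conditional form of the free KLS inequality, for which we use Diez's idea of combining coassociativity with both tensor legs. The second is a third moment estimate modelled on Eldan's stochastic localization \cite{El}. The bootstrap closes because a Lipschitz function of semicircular variables is close to its mean \emph{in operator norm}. This is where the classical argument would fail.

\section{Definitions and Notations}

Let $U=(U_1,\dots,U_d)$ be bounded self-adjoint elements generating a tracial von Neumann algebra $(N,\tau)$, and let $\PP$ be the algebra of polynomials in $U$. Inner products are linear in the second variable, and $\odot$ is the algebraic tensor product. We identify $L^2(N)\otimes L^2(N)$ with $L^2(N\vt N^{op})$ and write
\[
(a\otimes b)\sharp(a'\otimes b')=aa'\otimes b'b,\qquad (a\otimes b)\sharp y=ayb,\qquad (a\otimes b)^\dagger=b^*\otimes a^*.
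\]
The \emph{outer action} of $N$ is $a\cdot\omega\cdot b=(a\otimes b)\sharp\omega$. Elements of $\Omega=(L^2(N)\otimes L^2(N))^d$ are viewed as rows.

Let $\partial=(\partial_1,\dots,\partial_d)$ be the free difference quotients. \emph{Conjugate variables} for $U$ are elements $\zeta_j\in L^2(N)$ such that $\tau(\zeta_jf)=\tau\otimes\tau(\partial_jf)$ for all polynomials $f$. When they exist, $U$ is algebraically free and $\partial:\PP\to\Omega$ is closable \cite{Vo,Da}. We keep the letter $\partial$ for the closure, denote its domain by $H^1=H^1(U)$, and put $\Delta=\partial^*\partial$. For $f=(f_1,\dots,f_m)$ in $H^1$, the Jacobian is $\J f=\J_Uf=(\partial_kf_i)_{i,k}$. Its operator norm as a matrix over $N\vt N^{op}$ is denoted by $\|\J f\|\in[0,\infty]$.

We use the following standard facts on closable real derivations \cite{DL,CS}. They apply to $\partial$ and to any family of real linear combinations of the $\partial_j$.
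\begin{enumerate}
\item $H^1\cap N$ is a $*$-algebra on which the Leibniz rule holds, and $\partial(f^*)=(\partial f)^\dagger$.
\item The maps $e^{-t\Delta}$ and $(1+t\Delta)^{-1}$ are normal, unital, completely positive and trace preserving on $N$.
\end{enumerate}
Put $T_j=(\id\otimes\tau)\partial_j$ and $T_j'=(\tau\otimes\id)\partial_j$. The Leibniz rule gives Voiculescu's formulas
\begin{align}
\partial_j^*(a\otimes b)&=a\zeta_jb-T_j(a)b-aT_j'(b), && a,b\in H^1\cap N,\label{div}\\
f\otimes1-1\otimes f&=\sum_j\partial_jf\,\sharp\,(U_j\otimes1-1\otimes U_j), && f\in\PP.\label{voi}
\end{align}
The second one implies a Poincar\'e inequality $\|f-\tau(f)\|_2\leq C_U\|\partial f\|_2$.

\begin{definition}[Dabrowski \cite{Da}, Diez \cite{D2}]
The tuple $U$ has \emph{Lipschitz conjugate variables} if $\zeta_j\in H^1$ for all $j$ and $\|\J\zeta\|<\infty$. Its \emph{Hessian} is then $K=\J\zeta$. We call $U$ \emph{free log-concave} if it has Lipschitz conjugate variables and $K\geq0$ in $M_d(N\vt N^{op})$.
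\end{definition}

This is the condition $CD(0,\infty)$ of \cite{D2,D3}. If $U$ solves the Schwinger--Dyson equation of a polynomial $V$, then $K=\J\mathscr DV(U)$. When $V$ is a free moment map, this is the Hessian metric of \cite{D1}.

We let $K$ act on $\Omega$ by $(K\omega)_k=\sum_j\omega_j\sharp K_{jk}$. This action commutes with the outer one. The Lipschitz condition is stable under invertible linear changes of variables. It is also stable under free unions, and the Hessian of a free union is block diagonal \cite[Proposition 3.6]{Vo}.

For a standard semicircular $n$-tuple we have $K=1$, and $\Delta$ is the number operator $\NN$. It has the eigenvalue $m$ with multiplicity $n^m$, for each integer $m\geq0$ \cite{BS}.

\begin{definition}
A \emph{semicircular chart} for an $n$-tuple $X$ with conjugate variables is a standard semicircular $n$-tuple $S$ such that $W^*(S)=W^*(X)$, $H^1(S)=H^1(X)$, and both $\J_SX$ and $\J_XS$ are bounded.
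\end{definition}

For such a chart, the Leibniz rule and a passage to the limit give the chain rule
\begin{equation}\label{chain}
\partial_Sf=\partial_Xf\,\sharp\,\J_SX,\qquad f\in H^1(X).
\end{equation}
We write $\Cov X=(\tau(X_iX_j)-\tau(X_i)\tau(X_j))_{i,j}$. We can now state our main result.

\begin{theorem}[Free contraction theorem]\label{main}
Let $X=(X_1,\dots,X_n)$ have Lipschitz conjugate variables $\xi$ with $\J\xi\geq0$. Then $X$ has a semicircular chart $S$ such that
\[
\|\J_SX\|\leq360\,\|\Cov X\|^{1/2}.
\]
If $\J\xi\geq c>0$, the same chart satisfies $\|\J_SX\|\leq c^{-1/2}$.
\end{theorem}

By the Poincar\'e inequality for $S$, every chart satisfies $\|\J_SX\|\geq\|\Cov X\|^{1/2}$. In particular, the second bound is attained by semicircular systems of variance $1/c$.

\section{Conditional expectations and free Witten Laplacians}\label{sec3}

In this section $U$ has Lipschitz conjugate variables. For a positive self-adjoint operator $L$ on $L^2(N)$ we write $L^\otimes=L\otimes1+1\otimes L$, and we let it act on each entry of a row. We begin with Dabrowski's commutation formula. Since everything below depends on its validity on the whole of $H^1$, we include a proof.

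\begin{proposition}[Dabrowski \cite{Da}]\label{dab}
The Hessian $K$ is self-adjoint, and
\[
\partial(1+\Delta)^{-1}f=(1+\Delta^\otimes+K)^{-1}\partial f,\qquad f\in H^1.
\]
\end{proposition}

\begin{proof}
Put $\mathcal W=\Delta^\otimes+K$. We differentiate \eqref{div} and use the coassociativity relation $(\partial_k\otimes\id)\partial_j=(\id\otimes\partial_j)\partial_k$. For $\eta\in\PP\odot\PP$ this gives
\[
\partial_k\partial_j^*\eta=\eta\sharp K_{jk}+(\id\otimes\partial_j^*)(\partial_k\otimes\id)\eta+(\partial_j^*\otimes\id)(\id\otimes\partial_k)\eta.
\]
Pairing with $\eta'$ and exchanging $(j,\eta)$ with $(k,\eta')$ shows that $K=K^*$. Taking $\eta=\partial_jf$ and summing over $j$ gives $\partial\Delta f=\mathcal W\partial f$ for $f\in\PP$. Taking $\eta=a\otimes1$ and $k=j$ gives $\|\partial_j^*(a\otimes1)\|_2^2\leq\|K\|\|a\|_2^2$. Thus $T_j$ is bounded on $L^2(N)$, and $\zeta_j\in N$ because $a\zeta_j=T_j^*a+T_ja$. Since $\partial_kT_j=(\id\otimes T_j)\partial_k$ on $\PP$, the operator $T_j$ preserves $H^1$.

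The space $\mathcal D=(1+\Delta)^{-1}N$ is a core for $\Delta$. Its elements are bounded and have bounded Laplacian. Let $\eta\in\Omega$ have $k$-th entry $a\otimes b$, with $a,b\in\mathcal D$, and all other entries zero. If $\partial^*\eta\in H^1$, then
\begin{equation}\label{weak}
\langle\partial\partial^*\eta,\partial f\rangle=\langle\mathcal W\eta,\partial f\rangle,\qquad f\in H^1,
\end{equation}
because both sides equal $\langle\eta,\partial\Delta f\rangle$ for $f\in\PP$. We show that $\partial^*\eta$ always lies in $H^1$.

This is clear from \eqref{div} when $b=1$. In that case \eqref{weak} reads, for $f\in\Dom\Delta$,
\[
\langle\Delta a,T_kf\rangle=\langle a,T_k\Delta f\rangle-\langle a\cdot\partial\zeta_k,\partial f\rangle.
\]
The right side is $L^2$-continuous in $a$. Hence $T_k$ preserves $\Dom\Delta$, and so does $T_k'$, since $T_k'f=(T_kf^*)^*$.

By \eqref{div}, it remains to see that $ub\in H^1$ for $u\in\Dom\Delta$ and $b\in\mathcal D$; products in the other order follow by taking adjoints. For $x=x^*$ and $y$ in $H^1\cap N$, the Leibniz rule gives
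\[
2\langle\partial y,x\cdot\partial y\rangle=2\operatorname{Re}\langle\partial(xy),\partial y\rangle-\langle\partial x,\partial(yy^*)\rangle.
\]
For $u\in\mathcal D$, apply this to $(x,y)=(u^*u,b)$ and to $(bb^*,u^*)$, and subtract:
\begin{align*}
\|u\cdot\partial b\|_2^2&=\|\partial u\cdot b\|_2^2+\operatorname{Re}\langle u^*ub,\Delta b\rangle-\operatorname{Re}\langle bb^*u^*,\Delta u^*\rangle\\
&\leq C_b(\|u\|_2^2+\|\Delta u\|_2^2).
\end{align*}
So $u\mapsto ub$ extends continuously to a map $\Dom\Delta\to H^1$, as required.

Finally, let $u=(1+\Delta)^{-1}f$ with $f\in H^1$. By \eqref{weak},
\[
\langle\mathcal W\eta,\partial u\rangle=\langle\partial^*\eta,\Delta u\rangle=\langle\eta,\partial f-\partial u\rangle.
\]
The rows $\eta$ span a core for the self-adjoint operator $\mathcal W$, so $(1+\mathcal W)\partial u=\partial f$. We use the stated formula only in this sense, which does not require $1+\mathcal W$ to be invertible on all of $\Omega$.
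\end{proof}

We now differentiate in some directions only. Let $F\subset\R^d$ be a nonzero subspace and $P$ the orthogonal projection onto $F$, acting on the index of $\Omega$. Let $\delta$ be the closure of $P\partial$, let $L=\delta^*\delta$, and let $E$ be the projection onto $\ker L$.

As $E=\lim_{t\to\infty}e^{-tL}$, it is the trace preserving conditional expectation onto a von Neumann subalgebra $B$, and $e^{-tL}$ is $B$-bimodular. We put $\EE=E\otimes E$. The \emph{Witten Laplacian along $F$} is
\[
W=L^\otimes+PKP\quad\text{on }P\Omega.
\]
It commutes with the outer action of $B$, and the rows with entries in $\PP\odot\PP$ are a form core for it. The next statement is a free version of the Helffer--Sj\"ostrand formula \cite{HS}.

\begin{proposition}\label{hs}
Suppose that $W\geq\gamma>0$.
\begin{enumerate}
\item We have $L\geq\gamma(1-E)$ and $W^{-1}\delta=\delta L^{-1}(1-E)$ on $\Dom\delta$. For $f\in\Dom L$ we have $\delta f\in\Dom W^{1/2}$ and $\|W^{1/2}\delta f\|_2=\|Lf\|_2$.
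\item The expectation $E$ preserves $H^1$, and
\begin{equation}\label{hsf}
\partial Ef=\EE P^\perp(1-KW^{-1}P)\partial f,\qquad f\in H^1.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For $s,t>0$ let $G=tP+sP^\perp$ and $\Delta_G=\partial^*G\partial$. Fix $f\in H^1$ and put $\omega=\partial(1+\Delta_G)^{-1}f$. Proposition \ref{dab}, applied to the tuple $G^{-1/2}U$, gives
\begin{equation}\label{res}
(1+\Delta_G^\otimes+KG)\omega=\partial f.
\end{equation}
We pair this equation with $P\omega$ and with $P^\perp\omega$. Since $\Delta_G^\otimes\geq tL^\otimes$, we get
\begin{align*}
(1+t\gamma)\|P\omega\|_2&\leq\|P\partial f\|_2+s\|K\|\|P^\perp\omega\|_2,\\
(1-s\|K\|)\|P^\perp\omega\|_2&\leq\|P^\perp\partial f\|_2+t\|K\|\|P\omega\|_2.
\end{align*}
Thus $\omega$ stays bounded as $s\downarrow0$.

The forms of $\Delta_G$ decrease to a closable form whose closure is that of $tL$. By the monotone convergence theorem for forms \cite[Theorem VIII.3.11]{Ka}, $\Delta_G\to tL$ in the strong resolvent sense. Passing through the semigroups, we also get $\Delta_G^\otimes\to tL^\otimes$. Consequently $u_t=(1+tL)^{-1}f$ lies in $H^1$, and $\omega\to\partial u_t$ weakly. Equation \eqref{res} becomes $\partial u_t=(1+tL^\otimes)^{-1}(\partial f-tKP\partial u_t)$, that is,
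\begin{align*}
\delta u_t&=(1+tW)^{-1}\delta f,\\
P^\perp\partial u_t&=(1+tL^\otimes)^{-1}P^\perp\big(\partial f-K\,t(1+tW)^{-1}\delta f\big).
\end{align*}
Letting $t\to\infty$ proves (2).

The first of these identities extends to $f\in\Dom\delta$. It shows that the spectral measure of $W$ at $\delta f$ equals that of $L$ at $L^{1/2}f$. This gives the first and last assertions of (1). For the remaining one, multiply the identity by $t$ and let $t\to\infty$.
\end{proof}

As we will see in Section \ref{sec5}, the operator $\EE W^{-1}\EE$ is a conditional covariance. We show that under convexity it controls all of $W^{-1}$. For $F=\R^d$, the bound on $\lambda$ below is the free KLS inequality of \cite{D3}.

\begin{proposition}[Conditional free KLS inequality]\label{kls}
Suppose that $PKP\geq0$ and that $W\geq\gamma$ for some $\gamma>0$. Let $\alpha=\|\EE W^{-1}\EE\|$, and let $\lambda$ be the bottom of the spectrum of $L$ on $(\ker L)^\perp$. Then
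\[
\lambda^{-1}\leq64\,\alpha\qquad\text{and}\qquad\|W^{-1}\|\leq65\,\alpha.
\]
\end{proposition}

\begin{proof}
After rescaling $U$ we may assume that $\lambda=1$. Write $E_0=E$, $E_1=1-E$, $\delta_1=\delta\otimes\id$ and $\delta_2=\id\otimes\delta$. All vector norms in this proof are Hilbert norms.

Let $f\in\Dom L$. Then $\delta_1\delta f=\delta_2\delta f$, with the indices matched as in coassociativity. Indeed, after pairing with a polynomial tensor, this identity holds on $\PP$ and is continuous on $\Dom\delta$. By Proposition \ref{hs}(1) and $PKP\geq0$,
\begin{equation}\label{half}
\|\delta_1\delta f\|^2=\|\delta_2\delta f\|^2\leq\tfrac12\|Lf\|^2,\qquad\|\EE\delta f\|^2\leq\alpha\|Lf\|^2.
\end{equation}
The Poincar\'e inequality in the second leg then gives $\|(E_0\otimes1)\delta f\|^2\leq(\frac12+\alpha)\|Lf\|^2$.

Now let $g\in\Dom\delta$ with $Eg=0$. In the identity $\|g\|^2=\langle\delta L^{-1}g,\delta g\rangle$, split the first leg by $E_0$ and $E_1$. We obtain
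\begin{equation}\label{oneleg}
\|g\|\leq(\tfrac12+\alpha)^{1/2}\|\delta g\|+\|(E_1\otimes1)\delta g\|.
\end{equation}
The same proof applies when $g$ has coefficients in a Hilbert space.

Choose a sequence of elements $f\in\Dom L$ with $\|\delta f\|=1$ and $\|Lf\|\to1$. We omit the terms that tend to zero along this sequence. Put $\omega=\delta f$ and $\omega_{ij}=(E_i\otimes E_j)\omega$. By \eqref{half} and the Poincar\'e inequality in each leg,
\[
\|\omega_{00}\|^2\leq\alpha,\qquad\|\omega_{10}\|^2+\|\omega_{11}\|^2\leq\tfrac12,\qquad\|\omega_{01}\|^2+\|\omega_{11}\|^2\leq\tfrac12.
\]
The four squared norms add up to $1$. Hence $\|\omega_{10}\|^2$ and $\|\omega_{01}\|^2$ are both at least $\frac12-\alpha$, and
\[
\|\delta_2\omega_{11}\|^2=\|\delta_2\omega\|^2-\|\delta_2\omega_{01}\|^2\leq\tfrac12-\|\omega_{01}\|^2\leq\alpha.
\]
We apply \eqref{oneleg} to the first leg of $g=\omega_{10}$. We have $\|\delta_1\omega_{10}\|^2\leq\frac12$. Moreover, since $\delta_1\omega=\delta_2\omega$,
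\[
(E_1\otimes1\otimes1)\delta_1\omega_{10}=(E_1\otimes1\otimes E_0)\delta_2\omega=(1\otimes1\otimes E_0)\delta_2\omega_{11}.
\]
If $\alpha\leq1/64$, we would therefore have
\[
0.69<(\tfrac12-\alpha)^{1/2}\leq(\tfrac14+\tfrac\alpha2)^{1/2}+\alpha^{1/2}<0.64,
\]
which is absurd. This proves the first inequality.

For the second, $L^\otimes\geq\lambda(1-\EE)$ gives, for every $\eta\in\Dom W$,
\[
\|\eta\|^2=\|\EE\eta\|^2+\|(1-\EE)\eta\|^2\leq(\alpha+\lambda^{-1})\langle\eta,W\eta\rangle.\qedhere
\]
\end{proof}

\begin{remark}\label{op}
Bimodularity turns $L^2$ estimates into operator norm estimates. Let $\mathcal T$ be a bounded operator on rows which commutes with the outer action of $B$ and takes values in the range of $\EE$. Apply $\mathcal T$ to each row of a bounded matrix $v$. For every row $w$ over $B\odot B$,
\[
\|w\sharp\mathcal Tv\|_2=\|\mathcal T(w\sharp v)\|_2\leq\|\mathcal T\|\|v\|\|w\|_2.
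\]
The entries of $\mathcal Tv$ lie in $L^2(B\vt B^{op})$, so this means that $\|\mathcal Tv\|\leq\|\mathcal T\|\|v\|$.
\end{remark}

\section{Transporting along a path of subalgebras}

We now let the subspace $F$ move. A subscript $t$ refers to the objects of Section \ref{sec3} attached to $F_t$. The convergence argument below is that of the sewing lemma \cite{FP}.

\begin{proposition}\label{sew}
Let $U$ have Lipschitz conjugate variables. Let $(F_t)_{0\leq t\leq1}$ be subspaces such that $t\mapsto P_t$ is Lipschitz and $W_t\geq\gamma>0$ for all $t$. For a partition $\pi=\{0=t_0<\dots<t_m=1\}$ put $\Pi_\pi=E_{t_m}\cdots E_{t_0}$.

As the mesh tends to zero, $\Pi_\pi$ converges strongly on $L^2(B_0)$ to a trace preserving $*$-isomorphism $\Theta:B_0\to B_1$. It maps $H^1\cap L^2(B_0)$ onto $H^1\cap L^2(B_1)$. Both $\Theta$ and $\Theta^{-1}$ preserve the boundedness of Jacobians.
\end{proposition}

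\begin{proof}
The space $V_s=H^1\cap L^2(B_s)=E_sH^1$ is dense in $L^2(B_s)$. For $f\in V_s$ we have $\partial f=P_s^\perp\partial f$, and $\|P_tP_s^\perp\|\leq\|P_t-P_s\|$. By Proposition \ref{hs}, there are constants $a,b$ such that, for all $s,t$ and $f\in V_s$,
\begin{equation}\label{step}
\|(1-E_t)f\|_2\leq a|t-s|\,\|\partial f\|_2,\qquad\|\partial E_tf\|_2\leq e^{b|t-s|}\|\partial f\|_2.
\end{equation}
By Remark \ref{op}, the second inequality also holds for the operator norms of Jacobians.

Let $f\in V_0$ and $g\in V_1$. Put $f_k=E_{t_k}\cdots E_{t_0}f$, $g_k=E_{t_k}\cdots E_{t_m}g$ and $\sigma(\pi)=\sum_k(t_k-t_{k-1})^2$. If $\pi'$ is obtained by inserting one point $r\in(t_{k-1},t_k)$, then
\begin{align*}
|\langle g,(\Pi_\pi-\Pi_{\pi'})f\rangle|&=|\langle(1-E_r)g_k,(1-E_r)f_{k-1}\rangle|\\
&\leq a^2e^b(t_k-r)(r-t_{k-1})\|\partial g\|_2\|\partial f\|_2\\
&=\tfrac12a^2e^b\big(\sigma(\pi)-\sigma(\pi')\big)\|\partial g\|_2\|\partial f\|_2.
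\end{align*}
The last bound telescopes, so it holds for every refinement $\pi'$ of $\pi$. We choose $g=(\Pi_\pi-\Pi_{\pi'})f$, for which $\|\partial g\|_2\leq2e^b\|\partial f\|_2$. This gives
\[
\|(\Pi_\pi-\Pi_{\pi'})f\|_2^2\leq a^2e^{2b}\sigma(\pi)\|\partial f\|_2^2.
\]
Since $\sigma(\pi)$ is at most the mesh, the contractions $\Pi_\pi$ converge strongly to some $\Theta$. It is isometric on $L^2(B_0)$, because
\[
\|f\|_2^2-\|\Pi_\pi f\|_2^2=\sum_k\|(1-E_{t_k})f_{k-1}\|_2^2\leq a^2e^{2b}\sigma(\pi)\|\partial f\|_2^2.
\]
The same argument for the reversed path shows that $\Theta^*$ is isometric on $L^2(B_1)$. So $\Theta:L^2(B_0)\to L^2(B_1)$ is unitary.

As limits of products of conditional expectations, $\Theta$ and $\Theta^*$ restrict to unital, completely positive, trace preserving maps between $B_0$ and $B_1$. For $x\in B_0$, the positive element $\Theta(x^*x)-\Theta(x)^*\Theta(x)$ has trace zero. Hence $\Theta$ is multiplicative. The bounds on gradients and Jacobians pass to weak limits, which gives the last assertions.
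\end{proof}

The end points of our paths will be identified by the following lemma.

\begin{lemma}\label{ends}
Let $U=(U',U'')$, where $U'$ is free from $U''$, and let $F$ consist of the directions of $U'$. Then $B=W^*(U'')$. If moreover $W\geq\gamma>0$, then $H^1(U)\cap L^2(B)=H^1(U'')$.
\end{lemma}

\begin{proof}
Clearly $W^*(U'')\subset B$. Let $x_1\cdots x_m$ be an alternating word in centered polynomials of $U'$ and $U''$. Its image under $\delta$ is the sum, over the letters $x_k$ in $U'$, of
\[
(x_1\cdots x_{k-1})\cdot\partial x_k\cdot(x_{k+1}\cdots x_m).
\]
By freeness, the terms coming from different patterns of letters or from different positions $k$ are orthogonal. On words of a fixed pattern, the $k$-th term acts as $\id\otimes\partial\otimes\id$. The Poincar\'e inequality for $U'$ thus gives $\|f-E_{W^*(U'')}f\|_2\leq C_{U'}\|\delta f\|_2$ on $\PP$, and hence on $\Dom\delta$. This proves the first assertion.

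For the second, $E$ maps $\PP$ to polynomials in $U''$, and it is continuous on $H^1$ by \eqref{hsf}.
\end{proof}

From now on $X$ is a free log-concave $n$-tuple, $M=W^*(X)$ and $\HH=\J\xi$. We first construct a chart without any control on its constants.

\begin{proposition}\label{qual}
The tuple $X$ has a semicircular chart.
\end{proposition}

\begin{proof}
Let $Z,Z'$ be standard semicircular $n$-tuples such that $X,Z,Z'$ are free. The tuple $U=(X,Z,Z')$ has Hessian $K=\operatorname{diag}(\HH,1,1)$.

Fix $\eps>0$ and put $p=(1,-\eps,0)$. Let $L$ and $E$ be attached to the subspace $\R p\otimes\R^n$. The compression of $K$ to this subspace is at least $\gamma=\eps^2/(1+\eps^2)$, so $L^\otimes\geq\gamma(1-\EE)$. We claim that, if $\eps$ is small, there is $\gamma'>0$ such that
\begin{equation}\label{coer}
L^\otimes+K\geq\gamma'\quad\text{on the whole of }\Omega.
\end{equation}

Let $x$ be a polynomial in $X$, and put $\eta_j=xX_j\otimes1-x\otimes X_j$. Pairing \eqref{voi} with $x\otimes1$ gives $\sum_j\partial_{X_j}^*\eta_j=x-\tau(x)$ in $M$. By \eqref{div}, this remains true in $W^*(U)$, and $\sum_j\partial_{Z_j}^*\eta_j=xy$ with $y=\sum_j[X_j,Z_j]$. The expectation $E$ vanishes on the range of $(\partial_X-\eps\partial_Z)^*$. Therefore
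\[
E(x)=\tau(x)+\eps E(xy),
\]
and this extends to all $x\in M$ by normality. Thus $(E-\tau)|_M$ has completely bounded norm at most $\eps\|y\|$, and
\[
\|\EE(\HH)-\tau\otimes\tau(\HH)\|\leq2\eps\|y\|\|\HH\|.
\]
The matrix $\tau\otimes\tau(\HH)=(\tau(\xi_j\xi_k))$ is positive definite, since $\tau(\xi_jX_k)=1_{j=k}$. We fix $\eps$ so small that $\EE(\HH)\geq\kappa$ for some $\kappa>0$. For a row $\omega$ in the directions of $X$,
\[
\sqrt\kappa\,\|\EE\omega\|_2\leq\|\HH^{1/2}\EE\omega\|_2\leq\|\HH^{1/2}\omega\|_2+\|\HH\|^{1/2}\|(1-\EE)\omega\|_2.
\]
Together with $L^\otimes\geq\gamma(1-\EE)$, this proves \eqref{coer}, as $K=1$ in the other directions.

We now move a unit vector $e\in\R^3$ and take $F=e^\perp\otimes\R^n$. First we move $e=(\cos\theta,\sin\theta,0)$ from $(1,0,0)$ to $(\eps,1,0)/\sqrt{1+\eps^2}$. On this arc,
\[
PKP=\operatorname{diag}(\sin^2\theta\,\HH+\cos^2\theta,\,1)\geq\gamma.
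\]
Then we move $e$ to $(0,0,1)$ inside the plane $p^\perp$. On this arc $F\supset\R p\otimes\R^n$, so $W\geq\gamma'$ by \eqref{coer}. Proposition \ref{sew} and Lemma \ref{ends} give an isomorphism $\Theta:M\to W^*(Z')$, and $\Theta^{-1}(Z')$ is a semicircular chart.
\end{proof}

\section{The free conditional covariance}\label{sec5}

We first record two facts about a finite standard semicircular system $S$. The first combines the rotation argument of Maurey and Pisier \cite{Pi} with the Fock space estimate underlying the free Burkholder--Gundy inequality of \cite{BS}. The second is a form of the Haagerup--Bo\.zejko inequality \cite{Bo}.

Let $\Gamma=W^*(S)$ and $O_r=r^{\NN}$ for $0\leq r\leq1$, so that $O_0=\tau$. Let $\Q$ be a tracial von Neumann algebra. For a self-adjoint $g\in\Q\vt\Gamma$ which lies in $L^2(\Q)\otimes H^1(S)$, we put
\[
\Lambda_S(g)=\sup\{\|w\cdot(\id\otimes\partial_S)g\|_2:\ w\in\Q\vt\Gamma,\ \|w\|_2\leq1\}.
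\]
We use the same notation for the gradients in other variables.

\begin{lemma}\label{semi}
\begin{enumerate}
\item For $0\leq t\leq\pi/2$ we have $\|g-(\id\otimes O_{\cos t})g\|\leq2t\,\Lambda_S(g)$.
\item For $r<1$, the maps $O_r:L^2(\Gamma)\to C^*(S)$ and $O_r\otimes O_r:L^2(\Gamma)\otimes L^2(\Gamma)\to\Gamma\vt\Gamma^{op}$ are compact.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $S'$ be a free copy of $S$. Let $\rho_t$ be the rotation of $W^*(S,S')$ with $\rho_t(S)=\cos t\,S+\sin t\,S'$, extended trivially to $\Q$. The map $\omega\mapsto\omega\sharp S'=\sum_j\omega_j\sharp S_j'$ is an $L^2$ isometry. Hence the identity
\[
\rho_t(g)-g=\int_0^t\rho_s(\partial g\,\sharp\,S')\,ds
\]
extends from polynomials to $g$.

Put $D=\Q\vt\Gamma$. The space $L^2(\Q\vt W^*(S,S'))$ is the full Fock space over $D$ of the bimodule in which $\partial g$ takes its values. For algebraic $\omega$, the element $\omega\sharp S'$ is the creation operator of $\omega$ plus the annihilation operator of $\omega^\dagger$ \cite{Sh1}. Thus, for bounded $y,y'$,
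\[
\langle y',(\omega\sharp S')y\rangle=\langle y',\omega\otimes_Dy\rangle+\langle\omega^\dagger\otimes_Dy',y\rangle.
\]
Both sides are $L^2$-continuous in $\omega$, so we may take $\omega=\partial g=\omega^\dagger$. We then have
\[
\|\omega\otimes_Dy\|_2=\|\omega\cdot E_D(yy^*)^{1/2}\|_2\leq\Lambda_S(g)\|y\|_2.
\]
It follows that $\|\partial g\,\sharp\,S'\|\leq2\Lambda_S(g)$, and so $\|\rho_t(g)-g\|\leq2t\Lambda_S(g)$. It remains to apply $E_D$, since $E_D\rho_t(g)=(\id\otimes O_{\cos t})g$.

(2) By the Wick formula, an element of the $k$-th eigenspace of $\NN$ is a sum of $k+1$ operators of the form $\sum c_{uv}\ell_u\ell_v^*$. Here $u$ and $v$ run over words of fixed lengths, and the creation operators $\ell_u$ are isometries with orthogonal ranges. Each such operator has norm at most $(\sum|c_{uv}|^2)^{1/2}$. So $\|f\|\leq(k+1)\|f\|_2$ on this eigenspace. In the same way, $\|f\|\leq(k+1)(l+1)\|f\|_2$ on the tensor product of the $k$-th and $l$-th eigenspaces. These spaces are finite dimensional, so both maps are norm limits of maps of finite rank.
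\end{proof}

Let now $Z$ be a standard semicircular $n$-tuple free from $X$, and let $N=W^*(X,Z)$. For $\eps\geq0$ we use the coordinates $(X,Z+\eps X)$. Their difference quotients are $(\partial_X-\eps\partial_Z,\partial_Z)$, and their Hessian is
\[
\begin{pmatrix}\HH+\eps^2&-\eps\\-\eps&1\end{pmatrix}.
\]
Let $\delta_\eps,L_\eps,E_\eps,B_\eps,W_\eps$ be attached to the first $n$ directions. Thus $\delta_\eps$ is the closure of $\partial_X-\eps\partial_Z$, and
\[
W_\eps=L_\eps^\otimes+\HH+\eps^2\geq\eps^2.
\]
Whenever $W_\eps$ is invertible, formula \eqref{hsf} reads
\begin{equation}\label{heat}
\partial_ZE_\eps f=\EE_\eps\big(\partial_Zf+\eps W_\eps^{-1}\delta_\eps f\big),\qquad f\in H^1.
\end{equation}
In the coordinates $(X,Z)$, the same expectation $E_\eps$ is attached to
\begin{equation}\label{path}
F_\theta=\R(\sin\theta,-\cos\theta)\otimes\R^n,\qquad\eps=\cot\theta,
\end{equation}
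and the Witten Laplacian along $F_\theta$ is $W_\eps/(1+\eps^2)$.

\begin{definition}
For $\eps>0$, the \emph{free conditional covariance} is $A_\eps=\eps^{-1}\J_Z(E_\eps X)$.
\end{definition}

We regard $A_\eps$ as an element of $\Q\vt N$, where $N$ is the first tensor leg and $\Q=M_n(\mathbb C)\otimes N^{op}$. Let $\alpha_\eps$ and $\lambda_\eps$ be the quantities of Proposition \ref{kls}. We have $\alpha_\eps\leq\eps^{-2}$ and $\lambda_\eps\geq\eps^2$.

\begin{lemma}\label{third}
For $\eps>0$ we have $A_\eps\geq0$, $\|A_\eps\|=\alpha_\eps$ and $\tau\otimes\tau(A_\eps)\leq\Cov X$. Moreover $A_\eps\in L^2(\Q)\otimes H^1$, and
\[
\Lambda_Z(A_\eps)\leq\sqrt2\,\eps\,\alpha_\eps\,\lambda_\eps^{-1/2}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $\eps$. The $*$-algebra $B^\circ=B\cap H^1$ contains $E\PP$, so it is weakly dense in $B$. Put $\Xc=X-EX$. For $v\in(B^\circ\odot B^\circ)^n$ let
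\[
\Psi v=\sum_jv_j\sharp\Xc_j.
\]
Then $E\Psi v=0$ and $\delta\Psi v=v$. By Proposition \ref{hs}(1), for $f\in H^1$,
\[
\langle\Psi v,f\rangle=\langle\delta\Psi v,\delta L^{-1}(1-E)f\rangle=\langle v,W^{-1}\delta f\rangle.
\]
In particular $\|\Psi v\|_2^2=\langle v,W^{-1}v\rangle$. So $\Psi$ extends to a $B$-bimodular operator on $(L^2(B)\otimes L^2(B))^n$ with $\|\Psi\|^2=\alpha$, and \eqref{heat} becomes
\begin{equation}\label{heat2}
\partial_ZEf=\EE\partial_Zf+\eps\Psi^*f.
\end{equation}
The rows of $A$ are therefore $\Psi^*X_i=\Psi^*\Xc_i$, and $v\sharp A=\Psi^*\Psi v$. This gives $A\geq0$ and $\|A\|=\alpha$. For $a,b\in B^\circ$ we also get
\begin{equation}\label{slice}
\langle a\otimes b,A_{ij}\rangle=\langle a\Xc_jb,\Xc_i\rangle=\langle a,E(\Xc_ib^*\Xc_j)\rangle.
\end{equation}
Taking $a=b=1$ shows that $\tau\otimes\tau(A)=(\tau(\Xc_i\Xc_j))\leq\Cov X$.

Next, define a bimodular map $\Psi_2$ on families $\eta=(\eta_{kj})$ with entries in $B^\circ\odot B^\circ\odot B^\circ$. It sends $a\otimes a'\otimes b$, placed at the index $(k,j)$, to $(1-E)(a\Xc_ka'\Xc_jb)$. By the Leibniz rule,
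\[
\delta\Psi_2\eta=(\id\otimes\Psi)\eta+(\Psi\otimes\id)\eta.
\]
The two terms are orthogonal, since they lie in the ranges of $E\otimes(1-E)$ and $(1-E)\otimes E$. The Poincar\'e inequality for $L$ gives $\|\Psi_2\|^2\leq2\alpha/\lambda$.

We apply \eqref{heat2} to $f=\Xc_ib^*\Xc_j$. The gradients $\partial_Z\Xc_i$, $\partial_Zb^*$ and $\partial_Z\Xc_j$ lie in the range of $\EE$, and $E\Xc=0$. Hence $\EE$ annihilates each of the three terms of $\partial_Zf$, and
\begin{align*}
\langle a\otimes a',\partial_{Z_k}E(\Xc_ib^*\Xc_j)\rangle&=\eps\langle a\Xc_ka',\Xc_ib^*\Xc_j\rangle=\eps\langle a\Xc_ka'\Xc_jb,\Xc_i\rangle\\
&=\eps\langle a\otimes a'\otimes b,(\Psi_2^*\Xc_i)_{kj}\rangle.
\end{align*}
Let $(b_l)\subset B^\circ$ be an orthonormal basis of $L^2(B)$. By \eqref{slice},
\[
A_{ij}=\sum_lE(\Xc_ib_l^*\Xc_j)\otimes b_l.
\]
The coefficients lie in $H^1$ and are annihilated by $\delta$. By the preceding formula, their $\partial_Z$-gradients are square summable. Thus $A_{ij}\in H^1\otimes L^2(B)$, and the gradient of the $i$-th row of $A$ is $\Xi_i=\eps\Psi_2^*\Xc_i$. For a row $w$ over $B^\circ\odot B^\circ$, acting on the two outer legs,
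\[
\Big\|\sum_iw_i\cdot\Xi_i\Big\|_2=\eps\|\Psi_2^*\Psi w\|_2\leq\sqrt2\,\eps\,\alpha\,\lambda^{-1/2}\|w\|_2.
\]
By density this holds for all rows, and hence all matrices, over $B\vt B^{op}$. Finally, all the legs of $\Xi$ lie in $L^2(B)$. So for $w\in M_n(N\vt N^{op})$ we have $\|w\cdot\Xi\|_2=\|\EE(w^*w)^{1/2}\cdot\Xi\|_2$, and the same bound follows.
\end{proof}

We can now run the bootstrap.

\begin{proposition}\label{boot}
Suppose that $\Cov X\leq1$. Let $S$ be any semicircular chart for $X$, let $R=\|\J_SX\|$, and define $\eps_*>0$ by
\[
\eps_*\sqrt{1+\eps_*^2R^2}=\frac1{216}.
\]
Then $W_\eps\geq1/130$ for $0\leq\eps\leq\eps_*$.
\end{proposition}

\begin{proof}
The algebra $N$ is generated by the semicircular system $(S,Z)$, to which we apply Lemma \ref{semi}. As in \eqref{chain}, we have $H^1(X,Z)\subset H^1(S,Z)$, with $\partial_Sf=\partial_Xf\sharp\J_SX$ and $\partial_Z$ unchanged. On $H^1\cap L^2(B_\eps)$ we have $\partial_X=\eps\partial_Z$. Hence
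\[
\Lambda_{(S,Z)}(A_\eps)\leq\sqrt{1+\eps^2R^2}\,\Lambda_Z(A_\eps).
\]
The entries of $A_\eps$ are fixed by $\dagger$, which is an antilinear $*$-automorphism of $N\vt N^{op}$ exchanging the two legs. So the estimate of Lemma \ref{semi}(1) holds in each leg. Using Lemma \ref{third}, we obtain for $r=\cos t$
\begin{equation}\label{smooth}
\|A_\eps-(O_r\otimes O_r)A_\eps\|\leq4\sqrt2\,t\,\eps\sqrt{1+\eps^2R^2}\;\alpha_\eps\lambda_\eps^{-1/2}.
\end{equation}

We first show that $\eps\mapsto\eps^2A_\eps$, extended by $0$ at $\eps=0$, is norm continuous on $[0,1]$. For $g\in H^1$,
\[
\langle g,(E_\eps-E_{\eps'})X_i\rangle=\langle g,(1-E_{\eps'})E_\eps X_i\rangle-\langle(1-E_\eps)E_{\eps'}g,X_i\rangle.
\]
The estimates \eqref{hsf} and \eqref{step} hold uniformly for $\eps,\eps'$ in a compact subset of $(0,1]$. So $E_\eps X_i$ is weakly continuous in $L^2$ and locally bounded in $H^1$. Hence $A_\eps$ is weakly continuous in $L^2$ on $(0,1]$. At $\eps=0$, the bounds $0\leq\eps^2A_\eps\leq1$ and $\tau\otimes\tau(\eps^2A_\eps)\leq\eps^2$ give continuity in $L^2$.

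By Lemma \ref{semi}(2), $(O_r\otimes O_r)(\eps^2A_\eps)$ is then norm continuous for each $r<1$. Since $\eps^3\alpha_\eps\lambda_\eps^{-1/2}\leq1$, the estimate \eqref{smooth} shows that it converges to $\eps^2A_\eps$ uniformly as $r\to1$. This proves the continuity.

Now take $t=\pi/2$ in \eqref{smooth} and use $\lambda_\eps^{-1}\leq64\alpha_\eps$ from Proposition \ref{kls}. As $16\sqrt2\,\pi<72$, we find
\[
\alpha_\eps\leq1+z(\eps)\alpha_\eps,\qquad z(\eps)=72\sqrt{1+\eps^2R^2}\,\sqrt{\eps^2\alpha_\eps}.
\]
The function $z$ is continuous and tends to $0$ at $0$. If $0<\eps\leq\eps_*$ and $z(\eps)\leq\frac12$, then $\alpha_\eps\leq2$, and therefore $z(\eps)\leq\sqrt2/3<\frac12$. So $z$ never reaches $\frac12$ on $(0,\eps_*]$, and $\alpha_\eps\leq2$ on this interval.

Proposition \ref{kls} now gives $W_\eps\geq1/130$ for $0<\eps\leq\eps_*$. This passes to $\eps=0$, because the form of $W_\eps$ depends continuously on $\eps$ on polynomial rows.
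\end{proof}

\section{Proof of the free contraction theorem}

\begin{proof}[Proof of Theorem \ref{main}]
By scaling we may assume that $\|\Cov X\|=1$. Propositions \ref{qual} and \ref{boot} show that $W_\eps\geq1/130$ for small $\eps$, and we always have $W_\eps\geq\eps^2$. Hence the Witten Laplacians along the path \eqref{path}, $0\leq\theta\leq\pi/2$, have a uniform positive lower bound. By Proposition \ref{sew} and Lemma \ref{ends}, this path defines an isomorphism $\Theta:M\to W^*(Z)$, and $S=\Theta^{-1}(Z)$ is a semicircular chart. We must estimate the finite number
\[
R=\|\J_SX\|=\|\J_Z\Theta(X)\|.
\]

Write a partition of the path as $\infty=\eps_0>\eps_1>\dots>\eps_m=0$. Put $f_k=E_{\eps_k}\cdots E_{\eps_1}X$ and $r_k=\|\J_Zf_k\|$. Then $R\leq\liminf r_m$ along any sequence of partitions whose mesh in $\theta$ tends to zero. For $k\geq2$ we have $\delta_{\eps_k}f_{k-1}=(\eps_{k-1}-\eps_k)\partial_Zf_{k-1}$. So \eqref{heat} and Remark \ref{op} give
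\begin{equation}\label{rec}
r_1\leq\eps_1\|W_{\eps_1}^{-1}\|,\qquad r_k\leq\big(1+\eps_k(\eps_{k-1}-\eps_k)\|W_{\eps_k}^{-1}\|\big)\,r_{k-1}.
\end{equation}

Suppose first that $\HH\geq c>0$, so that $W_\eps\geq c+\eps^2$. Then $r_1\leq(c+\eps_1^2)^{-1/2}$. By the Cauchy--Schwarz inequality, the $k$-th factor in \eqref{rec} is at most
\[
\frac{c+\eps_k\eps_{k-1}}{c+\eps_k^2}\leq\Big(\frac{c+\eps_{k-1}^2}{c+\eps_k^2}\Big)^{1/2}.
\]
The product telescopes, and $R\leq c^{-1/2}$.

In the general case we apply Proposition \ref{boot} a second time, now to the chart $S$ just constructed. We use partitions containing the corresponding $\eps_*$. As long as $\eps_k\geq\eps_*$, the bound $W_\eps\geq\eps^2$ gives $r_k\leq1/\eps_k$. For the remaining steps we use $\|W_\eps^{-1}\|\leq130$ and $\sum\eps_k(\eps_{k-1}-\eps_k)\leq\eps_*^2/2$. Therefore
\[
R\leq\eps_*^{-1}e^{65\eps_*^2}.
\]
The number $s=\eps_*^{-2}$ satisfies $s^2=216^2(s+R^2)$, so $216^2\leq s\leq216^2+216R$. We conclude that
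\[
R^2\leq1.003\,(216^2+216R),
\]
which forces $R\leq360$.
\end{proof}

\section{Connection with free Laplacians and functional inequalities}

In this section $X$ is a free log-concave $n$-tuple and $S$ is the chart of Theorem \ref{main}. We take $R=360\|\Cov X\|^{1/2}$. If $\J\xi\geq c>0$, we may also take $R=c^{-1/2}$. Eigenvalues are listed in increasing order, with multiplicity.

\begin{corollary}[Spectral comparison]
The free Laplacian $\Delta_X$ has compact resolvent, and
\[
\lambda_k(\Delta_X)\geq R^{-2}\lambda_k(\NN)\quad\text{for every }k.
\]
In particular, if $\J\xi\geq c>0$ then $\lambda_k(\Delta_X)\geq c\,\lambda_k(\NN)$, with equality for semicircular systems of variance $1/c$.
\end{corollary}

\begin{proof}
The two Dirichlet forms have the same domain, and $\|\partial_Sf\|_2\leq R\|\partial_Xf\|_2$ by \eqref{chain}. Since $\NN$ has compact resolvent, the min-max principle gives the result.
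\end{proof}

\begin{corollary}[Logarithmic Sobolev inequality]
For every positive $f\in H^1(X)\cap M$ with $\tau(f^2)=1$,
\[
\tau(f^2\log f^2)\leq2R^2\|\partial_Xf\|_2^2.
\]
\end{corollary}

\begin{proof}
Biane \cite{Bi} proved that $\tau(f^2\log f^2)\leq2\|\partial_Sf\|_2^2$. We conclude by \eqref{chain}.
\end{proof}

The next estimates show that, in operator norm, the coordinates of $X$ behave like free variables. The second one strengthens the variance bound of \cite{D3}.

\begin{corollary}[Khintchine and thin-shell inequalities]
Suppose that $X$ is centered. For self-adjoint matrices $a_1,\dots,a_n$ of any size,
\[
\Big\|\sum_ja_j\otimes X_j\Big\|\leq\pi R\,\Big\|\sum_ja_j^2\Big\|^{1/2}.
\]
If moreover $\Cov X=1$, then $\|\sum_jX_j^2-n\|\leq C\sqrt n$ for a universal constant $C$.
\end{corollary}

\begin{proof}
Let $g$ be a self-adjoint polynomial in $X$ with matrix coefficients. Lemma \ref{semi}(1) and \eqref{chain} give
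\[
\|g-(\id\otimes\tau)g\|\leq\pi R\,\Lambda_X(g).
\]
For $g=\sum_ja_j\otimes X_j$ we have $\Lambda_X(g)^2=\|\sum_ja_j^2\|$. For $g=\sum_jX_j^2$ we have $\partial_jg=X_j\otimes1+1\otimes X_j$, so $\Lambda_X(g)^2=\|g\|+n$. Thus $s=\|g-n\|$ satisfies $s^2\leq\pi^2R^2(2n+s)$, with $R=360$.
\end{proof}

Finally, our constant does not involve $\|\J\xi\|$. The estimate therefore survives in limits where the conjugate variables are lost, such as the arcsine law, which is the limit of the free Gibbs measures of the potentials $x^{2k}$.

\begin{corollary}[Limits of free log-concave laws]\label{lim}
Let $X^{(k)}$ be free log-concave $n$-tuples whose joint moments converge. Then the limit is the law of a tuple $Y$ in $C^*(S)\cap H^1(S)$, where $S$ is a standard semicircular $n$-tuple, and
\[
\|\J_SY\|\leq360\,\|\Cov Y\|^{1/2}.
\]
Moreover $\|f(X^{(k)})\|\to\|f(Y)\|$ for every non-commutative polynomial $f$.
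\end{corollary}

\begin{proof}
By Theorem \ref{main} we can realize all the $X^{(k)}$ in the same algebra $W^*(S)$, with $\|\J_SX^{(k)}\|\leq360\|\Cov X^{(k)}\|^{1/2}$. Lemma \ref{semi}(1) shows that $O_rX^{(k)}\to X^{(k)}$ in norm as $r\to1$, uniformly in $k$. By Lemma \ref{semi}(2), the sequence lies in $C^*(S)^n$ and is relatively compact there.

Every limit point $Y$ has the limiting law, and it satisfies the Jacobian bound by weak convergence of the gradients. Since the trace is faithful, $\|f(Y)\|$ depends only on the law of $Y$. So the whole sequence $\|f(X^{(k)})\|$ converges to it.
\end{proof}

\section{Remarks and open questions}

Our transport comes from the heat flow. We do not claim that it is monotone or optimal, and it is not the free moment map. The curvature conjecture of \cite{D1} for the Hessian manifold of a moment map is neither used nor addressed here. The constant $360$ has not been optimized, and it would be interesting to find its best value, even for $n=1$.

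The algebra $B_\eps$ contains $W^*(Z+\eps X)$. Our argument never needs these two algebras to be equal, and we do not know whether they always are. This seems to be the first question to settle on the way to a free Pr\'ekopa theorem for the intrinsic notion of convexity.

The proof of Corollary \ref{lim} shows that $C^*(X)\subset C^*(S)$ for the chart of Theorem \ref{main}. We do not know whether the reverse inclusion holds for every free log-concave tuple.

\end{document}
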